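# The Cost of Matching a Reference Ensemble with a Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower-bound guessing speeds up optimal decision tree search by closing a subproblem as soon as a subtree does as well there as a black box reference model. Its accuracy is supported by theorems, but its speed is supported only by experiments. How much time does a guess save, and could a different search save more? We answer both questions for random data with $M$ binary features and many observations. We measure a reference by the number $\kappa$ of optimally chosen splits that its training accuracy is worth. A depth-$d$ tree that can match it then has a fraction $\varepsilon=1-\kappa/2^d$ of its capacity to spare. We determine the exponent of $M$ in the running time of depth-first search with guessed bounds exactly. It lies within $0.09$ of $\log_2(1/\varepsilon)$ at every depth, whereas finding an optimal tree requires examining $M^{3d/4-O(1)}$ subproblems. We then prove matching upper and lower bounds for all adaptive searches: the best exponent for the number of subproblems examined is $\log_3(1/\varepsilon)+O(\log\log(1/\varepsilon))$. In short, *spare capacity sets the cost of matching a black box.*

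## 1 Introduction

Dynamic programming finds an optimal depth-$d$ decision tree on $M$ binary features by examining about $M^d$ subproblems. McTavish et al. (2022) proposed a way to avoid most of this work. They train a boosted ensemble first and treat its error on each subproblem as a guessed lower bound, and they prove limits on the accuracy that is lost.

Their experiments suggest that much of the avoided work consists of fitting noise. In one run on the Broward dataset, guessed bounds cut the time of DL8.5 from 57.8 to 0.23 seconds. Training accuracy fell from 0.700 to 0.661, while test accuracy went from 0.587 to 0.601. We are not aware of any theorem that says how large such a saving should be.

We study this stage of the search in isolation, using labels that are independent of the features. Our first main result is a rule for the running time. Suppose the reference is worth $\kappa$ splits. Fill a complete depth-$d$ tree with $\kappa$ splits, starting from the bottom level. The number of levels filled, counted fractionally, is the exponent of $M$. In particular, once the depth limit allows a match, raising it makes the search faster.

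Our second main result covers every search, however it orders, prunes or caches its subproblems. With $M^q$ subproblems, lower-bound guessing gives up a fraction of about $2^{-q}$ of the tree's capacity. We construct a search that gives up only $3^{-q}$, up to a factor polynomial in $q$, and prove that no search does better.

## 2 Related Work

**Decision tree optimization.** DL8.5 (Aglin et al. 2020), GOSDT (Lin et al. 2020) and MurTree (Demirović et al. 2022) combine dynamic programming with branch-and-bound. The running-time analyses we know of are worst-case upper bounds, such as that of Chaouki et al. (2025). SPLIT (Babbar et al. 2025) roughly halves the worst-case exponent by limiting lookahead, but does not promise to match a reference. Xu et al. (2026) study the statistical performance of optimal trees. We give exact average-case exponents, along with lower bounds that are not tied to one algorithm.

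**Random energy models.** On random data, the training accuracies of trees behave like the nonhierarchical random energy model of Bolthausen and Kistler (2006). Our Lemma A.1 and the baseline Proposition 4.1 apply their second-moment method to trees. Addario-Berry and Maillard (2020) determine what efficient search achieves in hierarchical models.

**Search with few probes.** Feige et al. (2020) and Csóka and Pongrácz (2023) bound the cliques that can be found by probing a random graph. We borrow from Feige et al. the idea of stopping a search at a critical probe and counting the candidates that remain. We also use the high-moment method of Janson et al. (2004) and a standard direct product argument (Shaltiel 2003; Drucker 2012). The main new ingredients are a rigidity property of nearly optimal trees (Lemma A.2) and the search that matches the resulting bound.

## 3 Notation and Objectives

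The dataset is $\{(\mathbf x_i,y_i)\}_{i=1}^N$, with $\mathbf x_i\in\{\pm1\}^M$ and $y_i\in\{\pm1\}$. All entries are independent fair signs. We fix the depth limit $d$ and let $M\to\infty$ with $N/\ln M\to\infty$. We write w.h.p. for probability $1-o(1)$. Implied constants may depend on fixed parameters unless we call them absolute.

A *cell* of depth $e$ is the set of observations selected by fixing $e$ distinct columns. Its *height* is $d-e$. The *gain* of a classifier $f$ on a cell $s$ is
$$G(f,s)=\frac1{\sqrt{2N\ln M}}\sum_{i\in s}y_if(\mathbf x_i).$$
We write $G(f)$ for the gain on all the data, so the training loss is $\frac12-G(f)\sqrt{\ln M/(2N)}$. The *strength* of $f$ is $\kappa(f)=\max(G(f),0)^2$.

The reference $T$ may come from any learner that treats the columns symmetrically, uses $M^{o(1)}$ of them, and returns the same model when unused columns are deleted. Exact greedy gradient boosting with $M^{o(1)}$ splits qualifies, with ties broken by random column priorities. A tree $t$ *matches* $T$ on $s$ if $G(t,s)\ge G(T,s)$, which means that it makes no more errors there.

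We analyze the depth-first form of lower-bound guessing, with no per-leaf penalty. This is the form that McTavish et al. add to DL8.5.

**Search$(s,h)$**

1. Let $t$ be the majority leaf on $s$. If $h=0$ or $t$ matches $T$ on $s$, return $t$.
2. Take the columns $j$ not used by $s$ in increasing order. Call Search with height $h-1$ on $s\cap\{x_j=-1\}$ and then on $s\cap\{x_j=1\}$. If joining the results improves on $t$, replace $t$. As soon as $t$ matches $T$ on $s$, return $t$.
3. If no match is found, return $t$.

Let $W$ be the total number of calls when Search starts on all the data with $h=d$.

## 4 Methodology

We first measure what trees and references can achieve, then analyze Search, and finally compare it with all other searches. Proofs are in Appendix A.

### 4.1 Guessing Depth and Thresholds

**Proposition 4.1** (Strength of the optimal tree). *The largest strength of a tree of depth at most $d$ converges in probability to $2^d-1$.*

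That is, strength counts optimally chosen splits, and matching a reference of strength $\kappa$ takes depth about $\log_2(1+\kappa)$.

**Proposition 4.2** (Strength of a stump ensemble). *Fix an odd $K$, and let $T$ be the majority vote of the $K$ stumps with the largest gains. Then $\kappa(T)\to(\mathbb E|\beta_1+\dots+\beta_K|)^2$ in probability, where the $\beta_i$ are independent fair signs. W.h.p. every tree of depth at most $d$ that uses only the columns of $T$ has strength at most $d+o(1)$.*

This reference is therefore worth about $2K/\pi$ splits. Restricting trees to its columns, as threshold guessing does, reduces their ability to fit noise from $2^d-1$ to at most $d$. From here on, the search may use all $M$ columns.

### 4.2 Guessing Lower Bounds

For $\gamma=k-1+u$ with $k\in\{1,\dots,d\}$ and $0<u\le1$, let
$$n_d(\gamma)=2^{d-k}(2^k-2+u),\qquad n_d(0)=0.$$
This is the number of splits in the lowest $\gamma$ levels of a complete tree. Let $g_d$ be the inverse of $n_d$, with $g_d(\kappa)=d$ for $\kappa\ge2^d-1$.

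**Theorem 4.3** (Running time with guessed bounds). *In probability,*
$$\log_MW-g_d(\kappa(T))\longrightarrow0.$$
*For every $\delta>0$, w.h.p. the returned tree matches $T$ whenever $\kappa(T)\le2^d-1-\delta$.*

For $\kappa\le2^d-1$ and $\varepsilon=1-\kappa/2^d$, we have
$$g_d(\kappa)-\log_2(1/\varepsilon)=u-1+\log_2(2-u)\in[0,0.09].$$
That is, each halving of the spare capacity costs one factor of $M$. For example, the vote of 41 stumps has strength about 26.42, which gives the following exponents.

| Depth limit | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Matches the reference | no | no | no | yes | yes | yes |
| Exponent of $M$ | 2 | 3 | 4 | 2.61 | 0.83 | 0.41 |

### 4.3 Searching with Fewer Subproblems

A *probe* names a cell of depth at most $d'$ and returns its numbers of positive and negative labels. Here $d'\ge d$ is any constant. A *probing algorithm* sees the data only through probes. It may be adaptive and randomized, and its other computation is free.

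This model covers the whole guessing pipeline. Greedy boosting with a bounded number of splits takes $O(M)$ probes, and each call of Search then takes $O(1)$.

**Theorem 4.4** (Optimal exponent). *There is an absolute constant $C$ with the following property. Fix $0<\kappa\le2^d-2$, and put*
$$\varepsilon=1-\kappa/2^d,\qquad L=\log_3(1/\varepsilon),\qquad R=2\log_3(1+L)+C.$$

*(a) Some algorithm with at most $M^{L+R}$ probes finds, w.h.p., a tree of depth at most $d$ and strength at least $\kappa$.*

*(b) If $N$ is sufficiently large in terms of $M$, every algorithm with at most $M^{L-R}$ probes finds such a tree with probability $o(1)$.*

Search loses capacity because it fills the upper levels with arbitrary columns. The algorithm in (a) chooses those columns jointly with a small subtree beneath them, and screens candidates using shallow cells only. The constant 3 comes from the identity
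$$\sum_{h\ge1}2^{-h}\Pr[\mathrm{Bin}(h-1,\tfrac12)\ge q]=3^{-q}.\tag{1}$$
Here $2^{-h}$ is the share of nodes at height $h$. The binomial tail is the share of a subtree's variance that interactions of at most $q$ of its columns leave unexplained.

The same lower bound separates matching from optimizing.

**Corollary 4.5** (Cost of optimality). *If $N$ is sufficiently large in terms of $M$, every algorithm with at most $M^{3d/4-C}$ probes finds an optimal depth-$d$ tree with probability $o(1)$.*

## 5 Conclusion

On random data, lower-bound guessing replaces an exponent proportional to the depth by about $\log_2(1/\varepsilon)$. As $\varepsilon\to0$, this exceeds the best possible probe exponent by a factor tending to $\log_23$.

The model has no signal, no dependence among features and no per-leaf penalty, and we report no experiments. The lower bounds need a sample size that we have not quantified. Their constant $C$ is large, so they say nothing at the small depths used in practice, whereas Theorem 4.3 holds at every depth. Theorem 4.4(a) counts only probes, and we do not know whether its exponent can be achieved in total running time.

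## Appendix A: Theorems and Proofs

### A.1 Preliminaries

Each of the following estimates holds w.h.p.

- **(E1)** Every cell of depth $e\le d$ has $(1+o(1))2^{-e}N$ observations.
- **(E2)** On a fixed cell of depth $e$, every member of a fixed family of $O(M^c)$ classifiers has gain at most $\sqrt{2^{-e}c}+o(1)$.
- **(E3)** If the labels and the predictions of $f$ are jointly independent of the $e$ columns defining $s$, then $G(f,s)=2^{-e}G(f)+o(1)$.

The first two follow from Hoeffding's inequality and a union bound, conditioning on the features for (E2). The third follows from Chebyshev's inequality, since the conditional variance is at most $1/(2\ln M)$.

Write $\chi_A$ for the product of the columns in $A$. Consider a bounded number of sums $\sum_{i\in s}\pm\chi_A(\mathbf x_i)$ with distinct nonempty sets $A$. Assume that $|s|=\Theta(N)$, and that $s$ and the signs are fixed independently of the columns involved. Let $z$ be the vector of these sums divided by $\sqrt{2|s|\ln M}$.

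The summand vectors are independent, bounded and centered, with identity covariance. A Taylor expansion therefore gives $\ln\mathbb E\,M^{\langle\theta,z\rangle}=(\|\theta\|^2/4+o(1))\ln M$. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $z$ satisfies a large deviation principle with speed $\ln M$ and rate $\|z\|^2$. In particular, for positive constants $\mu_j$ and $c$,
$$\Pr[z_j\ge\mu_j\ \forall j]=M^{-\sum_j\mu_j^2+o(1)},\qquad \Pr[\|z\|^2\ge c]\le M^{-c+o(1)}.\tag{2}$$
The same estimates hold for independent $\mathcal N(0,1/(2\ln M))$ variables.

**Brooms.** A *broom* of height $h$ is a set of split positions: a complete binary tree with $h'\ge1$ levels, hanging from a path (the *stem*) of $h-h'\ge0$ nodes. It has $B=2^{h'-1}$ bottom nodes. It is *complete* if it has no stem.

A *slot* consists of a bottom node together with any subset of its $h-1$ ancestors. There are $P=B2^{h-1}$ slots, and $P(U)$ denotes the number contained in a node set $U$.

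Give the nodes disjoint *pools* of columns. An *embedding* $\phi$ picks one column from each pool. When the broom is placed on a cell $s$, a slot $S$ with bottom node $b$ has the value
$$z_S(\phi)=\frac1{\sqrt{2|s|\ln M}}\sum_{i\in s}y_i\,x_{i\phi(b)}\prod_{a\in S\setminus\{b\}}\pi_{ab}\,x_{i\phi(a)},$$
where $\pi_{ab}=\pm1$ is the branch leading from $a$ toward $b$. Let $s_b$ be the cell that reaches $b$. Expanding its indicator shows that the stump predicting $x_{\phi(b)}$ has gain
$$\sqrt{|s|/N}\;2^{1-h}\sum_{S\ni b}z_S(\phi)\tag{3}$$
on $s_b$. We call $\phi$ *$\mu$-good* if all its slot values are at least $\mu$.

**Lemma A.1** (Good embeddings exist). *Let the pool of node $v$ have $\Theta(M^{w(v)})$ columns, where $w(v)>0$ depends only on the level of $v$ and is largest at the bottom. Let $w_*$ be the total weight, and let $\mu>0$ satisfy $\mu^2P<w_*$. Suppose that $|s|=\Theta(N)$, and that $s$, the labels and the predictions of a classifier $T$ are jointly independent of the pools. For every $\xi>0$, w.h.p. there is a $\mu$-good embedding with*
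$$G(T,s_b)\le2^{1-h}G(T,s)+\xi\quad\text{for every bottom node }b.$$

*Proof.* We first show that $P(U)/P\le w(U)/w_*$ for every node set $U$, where $w(U)$ is its weight. Divide the weight of each node equally among the bottom nodes at or below it. Each bottom node $b$ receives $w_*/B$ in total, and its own contribution is the largest.

Suppose $b\in U$ has $m$ ancestors outside $U$. Restoring one of them at most doubles what $b$ receives, so $b$ receives at least $2^{-m}w_*/B$ from $U$. Also, a fraction $2^{-m}$ of the slots of $b$ lie in $U$. Summing over $b\in U$ proves the inequality.

Now condition on $s$, the labels and $T$, and let $Y$ count the $\mu$-good embeddings. By (2), $\mathbb EY=M^{w_*-\mu^2P+o(1)}$. Embeddings that share no column are independent. Pairs that agree exactly on $U\ne\emptyset$ contribute at most $M^{\mu^2P(U)-w(U)+o(1)}=o(1)$ to $\mathbb EY^2/(\mathbb EY)^2$. Hence $Y\ge\mathbb EY/2$ w.h.p.

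If the condition on $T$ fails at $b$, expand the indicator of $s_b$ as in (3). Some normalized sum $\sum_{i\in s}\pm y_iT(\mathbf x_i)\chi_A(\mathbf x_i)$ must then exceed $\xi$, where $A$ is a nonempty set of ancestor columns. Since $A$ contains no bottom column, it differs from the column set of every slot. By (2), the expected number of good embeddings that fail is at most $M^{-\xi^2+o(1)}\mathbb EY$. Markov's inequality finishes the proof. ∎

### A.2 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* There are $O(M^{2^d-1})$ trees, so (E2) gives the upper bound. For the lower bound, apply Lemma A.1 to the complete broom of height $d$, with $w\equiv1$ and constant $T$. By (3), a good embedding gives strength at least $\mu^2P$, and this can be any positive number below $2^d-1$. ∎

*Proof of Proposition 4.2.* Put $Z_A=G(\chi_A)$. Apply (2), treating the label as one more column, and take a union bound. W.h.p. every set $H$ of $K$ columns satisfies $\sum_{A\subseteq H}Z_A^2\le K+o(1)$.

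The $Z_{\{j\}}$ are independent, so by (2) the $K$ largest values of $|Z_{\{j\}}|$ are at least $1-o(1)$ w.h.p. On the selected columns, these $K$ values must therefore be $1+o(1)$, and every other $Z_A$ must be $o(1)$.

Flip the selected columns so that their gains are positive. Every Boolean function $f$ of them then satisfies $G(f)=\sum_j\hat f(\{j\})+o(1)$, where $\hat f$ denotes the Fourier coefficients. For majority, this sum is $\mathbb E|\beta_1+\dots+\beta_K|$. For a tree of depth at most $d$, it is at most $\sqrt d$ (O'Donnell and Servedio 2007). ∎

### A.3 Proof of Theorem 4.3

Fix $\gamma=k-1+u$ and $\delta>0$. We prove that the following implications hold w.h.p.

1. If $\kappa(T)\le n_d(\gamma)-\delta$, then Search matches $T$ and $W=O(M^\gamma)$.
2. If $\kappa(T)\ge n_d(\gamma)+\delta$, then Search visits at least $M^{\gamma-\delta}$ distinct cells.

We always have $1\le W=O(M^d)$, and $n_d$ has slope at least 1. Applying both implications on a fine finite grid of values $\gamma$ therefore proves the theorem.

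Take a small $\eta>0$, and let $J$ consist of the first $\lfloor M^{1-\eta}\rfloor$ columns. By symmetry, w.h.p. $T$ uses no column of $J$. It then equals the model trained without $J$, so we may assume that $T$ is independent of these columns.

**First implication.** A *witness* for $(s,h)$ is a complete tree of depth $h$ on $s$ in which every bottom stump matches $T$ on its own cell. If a witness has root column $j$, then Search$(s,h)$ returns a match without going past column $j$. This is clear for $h=1$. For larger $h$ it follows by induction, because both children have witnesses.

Consider the $2^{d-k}$ cells defined by the first $d-k$ columns. On each, apply Lemma A.1 to the complete broom of height $k$. Give the root weight $(1-\eta)u$ and all other nodes weight $1-\eta$. Take the pools from the rest of $J$, with the root's pool first, and set
$$\mu^2\,4^{k-1}=(1-2\eta)(2^k-2+u).$$
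By (E1) and (3), every bottom stump has gain at least $2^{1-d}\sqrt{(1-2\eta)n_d(\gamma)}-o(1)$. By the lemma and (E3), $T$ has gain at most $2^{1-d}G(T)+\xi+o(1)$ on the same cell. For small $\eta$ and $\xi$, we obtain a witness whose root column is at most $M^u$.

Consequently, each call in the top $d-k$ levels returns a match after trying at most one column. Each call of height $k$ tries at most $M^u$ columns, and each trial makes $O(M^{k-1})$ calls. Thus $W=O(M^\gamma)$.

**Second implication.** Let $s_0$ be the cell on which the first $d-k$ columns equal $-1$. Choose further distinct columns $j_1,\dots,j_k\in J$ with $j_1\le M^u$. Let $s_i$ be the part of $s_0$ on which $x_{j_1}=\dots=x_{j_i}=-1$.

By (E2) and (E3), a fixed family of $O(M^c)$ trees w.h.p. contains no match on such a cell of depth $e$, provided that $2^ec\le n_d(\gamma)$. The same holds for the cells above $s_0$. This condition covers three families:

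- single leaves on the cells above $s_0$, for which $c=0$;
- trees of depth at most $k$ on $s_0$ whose root column, if any, is at most $M^u$, for which $2^ec=n_d(\gamma)$;
- trees of depth at most $k-i$ on $s_i$, where $1\le i<k$, for which $2^ec=n_d(k-i)$.

When none of these trees matches, Search reaches $s_k$. The estimates fail with probability $o(1)$, uniformly in the tuple $(j_1,\dots,j_k)$. By Markov's inequality, w.h.p. they hold for at least half of the tuples. There are $\Omega(M^{(1-\eta)\gamma})$ tuples, and at most $k!$ of them define the same cell. Taking $\eta<\delta/\gamma$ completes the proof. ∎

The upper bound counts all calls and the lower bound counts distinct cells, so caching does not change the exponent.

### A.4 Proof of Theorem 4.4(a)

Let $q=\lceil L+2\log_3(1+L)+7\rceil$. Then $q\le8(1+L)$, and hence $(4q^2+3)3^{-q}<\varepsilon/2$. We use $O(M^{q+3})$ probes. If $d\le q$, we probe every cell of depth at most $d$ and apply Proposition 4.1. Assume now that $d>q$.

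Put $\tau_h=\Pr[\mathrm{Bin}(h-1,\frac12)\ge q]$. To verify (1), consider a process that at each step stops with probability $1/2$, counts one with probability $1/4$, and otherwise does nothing. Both sides of (1) equal the probability that its count reaches $q$.

**The partition.** Give each split position of the complete depth-$d$ tree its own pool of $\lfloor M/2^d\rfloor$ columns. Fill the positions of height above $2q$ arbitrarily from their pools. Their number $\omega$ is at most $2^{d-2q}$.

Partition the other positions into brooms, working downward. At a highest unassigned position, of height $h$, proceed as follows.

- If $h\le q$, take its whole subtree.
- If $q<h\le2q$, take a broom of height $h$ for which $B$ is the largest power of two not exceeding $1/\tau_h$. This is possible because $2^{1-h}\le\tau_h\le1/2$.

**Filling a broom.** Fill the brooms in the same order, and take a small $\eta>0$. For a broom with $\nu$ nodes, set $\mu^2P=(1-\eta)\nu$.

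First evaluate every slot with fewer than $q$ ancestors, under every choice of its columns. This takes $O(M^q)$ probes. List the embeddings for which all these values are at least $\mu$. By (2), the expected length of the list is at most $M^{\nu\tau_h+\eta\nu+o(1)}$. Since $\nu\tau_h\le(2B+h)\tau_h\le q+2$, the length is at most $M^{q+3}$ w.h.p. We abort if it is longer.

Next evaluate all slots of the listed embeddings, and keep a $\mu$-good one. The pools of this broom are independent of all earlier choices, so Lemma A.1, with constant $T$, shows that one exists w.h.p. By (3), its bottom stumps have total gain at least
$$\sqrt{(1-\eta)\,2^{-d}\,\nu\cdot2B}-o(1).$$

**The total strength.** Summing over brooms gives $\sum2B=2^d$ and $\sum\nu=2^d-1-\omega$. Put $\Gamma=\sum(\sqrt\nu-\sqrt{2B})^2$. Then $\sum\sqrt{2B\nu}=2^d-(1+\omega+\Gamma)/2$, so the tree has strength at least
$$(1-\eta)(2^d-1-\omega-\Gamma)-o(1).$$

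A broom of height $h>q$ has $|\nu-2B|\le h$, so it contributes at most $h^2/(2B)\le h^2\tau_h$ to $\Gamma$. Every broom of height $i\le q$ hangs from the stem of such a broom and contributes at most $2^{-i}$. Those on one stem have distinct heights, all at least $h'$, so together they contribute at most $1/B\le2\tau_h$. There are $2^{d-h}$ positions of height $h$, and (1) gives
$$\Gamma\le(4q^2+2)\,3^{-q}\,2^d.$$
Hence $\omega+\Gamma<\varepsilon2^d/2$. Also $1\le\varepsilon2^d/2$, because $\kappa\le2^d-2$. For small $\eta$, the strength therefore exceeds $\kappa$ w.h.p. ∎

### A.5 A Lower Bound for One Subtree

Let $q$ be an integer that is at least a large absolute constant $q_0$. Set
$$k=\lceil(q+11)/3\rceil,\qquad h=4k+1,\qquad n=2^h-1.$$
We work with the complete broom of height $h$, which has $n$ nodes and $P=4^{h-1}$ slots. A slot is *long* if it contains at least $3k$ ancestors, and *short* otherwise. Let $\tau$ be the fraction of long slots, and put $\Delta=\tau/(16q)$.

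We have $2^{h-1}\tau\ge\binom{4k}{3k}\ge(256/27)^k/(4k+1)$, and $256/27>8$. Hence, for an absolute constant $c_0>0$,
$$2^{h-1}\tau\ge2^{q+13}q,\qquad 2^{-h}\Delta\ge4c_0\,3^{-q}/q^2.\tag{4}$$

For a vector $p$ indexed by slots, $p_U$ denotes its restriction to the slots contained in $U$. Superscripts restrict it to the short or the long slots.

**Lemma A.2** (Rigidity). *Let $\rho\le n+2$, and suppose that $c=\rho-n+\Delta$ is positive. Let $p$ satisfy*
$$\sum_Sp_S\ge\sqrt{\rho P},\qquad\|p_U\|^2\le|U|+c\quad\text{for every node set }U.\tag{5}$$
*Then every $U$ that contains a long slot satisfies $\|p_U^{\rm short}\|^2\le|U|-q-5$.*

*Proof.* Let $\mu$ be the mean coordinate of $p$. By (5), $\rho\le\mu^2P\le\|p\|^2\le\rho+\Delta$. It follows that
$$\|p-\mu\mathbf 1\|^2\le\Delta,\qquad\mu^22^{h-1}\ge1,\qquad\mu^2P\le2^h+2.$$
For a bottom node $b\in U$, let $\mathrm{miss}(b)$ count its ancestors outside $U$. Call $b$ *full* if $\mathrm{miss}(b)=0$, and let $F$ be the number of full nodes.

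**Case 1: $F\tau\ge4q$.** The set $U$ contains at least $F\tau2^{h-1}$ long slots, so $\|p_U^{\rm long}\|\ge2\sqrt q-1$. The square of this bound is at least $q+8$. Since $c\le3$, the claim follows from (5).

**Case 2: $F\tau<4q$.** Put
$$m=\sum_{\text{bottom }b\in U}2^{1-\mathrm{miss}(b)}=\frac{2^hP(U)}P,\qquad D=|U|-m.$$
Let $U_0$ be the union of the paths from the root to the full nodes. Call a non-bottom node of $U$ *idle* unless both its children lie in $U_0$. Let $I_0$ count the idle nodes. Let $I_1$ and $I_2$ count the bottom nodes of $U$ that miss exactly one and at least two ancestors, respectively.

Exactly $\max(F-1,0)$ non-bottom nodes of $U$ are not idle, and $m\le2F+I_1+I_2/2$. Therefore
$$D\ge I_0-1+I_2/2.$$
If $b$ misses exactly one ancestor, its lowest ancestor in $U$ is its parent or grandparent, and that node is idle. Thus $I_1\le4I_0$, which gives
$$m\le2F+4(D+1).$$

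We claim that $I_0\ge q+11$. If $F=0$, all the ancestors in the long slot are idle, and there are at least $3k$ of them. Otherwise, walk down $U_0$ from the root, taking at each branching a child with at most half of the full nodes below it. At most $\log_2F$ of the $h-1$ non-bottom nodes on this walk are branchings. By (4),
$$I_0\ge h-1-\log_2(4q/\tau)\ge q+11.$$
This proves the claim, and so $D\ge q+10$.

Finally, $\mu^2P(U)\le m+2$, so $\|p_U\|\le\sqrt{m+2}+\sqrt\Delta$. Using $2\sqrt a\le1+a$ and $2F\Delta\le1/2$, we obtain
$$\|p_U\|^2\le m+3+\Delta(m+3)\le m+4+\frac D{4q}.$$
Hence $|U|-\|p_U\|^2\ge D\left(1-\frac1{4q}\right)-4\ge q+5$. ∎

**The subtree game.** Give each node of the broom a pool of at most $M$ columns. Each slot, together with a choice of columns for its nodes, carries an independent $\mathcal N(0,1/(2\ln M))$ variable. A player reads $O(M^q)$ variables adaptively and then names an embedding $\phi$. Let $z(\phi)$ be the vector of its variables. The player's *score* is $\sigma=P^{-1/2}\sum_Sz_S(\phi)$, and its *value* is $\max(\sigma,0)^2$.

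**Lemma A.3** (Cost of a high value). *For fixed $\rho\ge0$, every player reaches value at least $\rho$ with probability at most $M^{-\mathrm{cost}(\rho)+o(1)}$, where*
$$\mathrm{cost}(\rho)=\max\{0,\ \rho-n+\Delta\,\mathbf 1[\rho\le n+2]\}.$$

*Proof.* A union bound over embeddings gives the bound $M^{n-\rho}$. We may therefore assume that $\rho\le n+2$ and that $c=\rho-n+\Delta$ lies in $(0,3]$. We may also assume that the player reads every variable of the embedding it names.

By (2) and a union bound, except with probability $M^{-c+o(1)}$, we have $\|z_U(\phi)\|^2\le|U|+c$ for all $U$ and $\phi$. On this event, the vector of a successful embedding lies in the compact set defined by (5).

Cover that set by finitely many cubes of small radius $\xi$, centered at points of the set. It suffices to show, for each center $p$, that the named vector lies in its cube with probability at most $M^{-4+O(\xi)}$.

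Call a variable of slot $S$ *close* if it is within $\xi$ of $p_S$. This has probability at most $M^{-p_S^2+2\xi|p_S|}$. For a variable $\zeta$ of a long slot, let $Y_\zeta$ count the embeddings that use $\zeta$ and have all their short variables close. Put
$$\alpha=n-\|p^{\rm short}\|^2-q-5.$$

We bound $\mathbb EY_\zeta^\ell$ by choosing $\ell$ embeddings one after another. For the next embedding, let $U$ consist of the nodes of $\zeta$ and the nodes at which it repeats a column of an earlier embedding. There are at most $\ell^nM^{n-|U|}$ choices with a given $U$. Its short slots that are not contained in $U$ carry new variables. By Lemma A.2, this step contributes a factor of at most
$$\sum_U\ell^nM^{\,n-|U|-\|p^{\rm short}\|^2+\|p_U^{\rm short}\|^2+O(\xi)}\le(2\ell)^nM^{\alpha+O(\xi)}.$$
There are $O(M^h)$ variables $\zeta$. Apply Markov's inequality with a constant $\ell>(h+5)/\xi$. Except with probability $M^{-4}$, every $Y_\zeta$ is at most $M^{\alpha+O(\xi)}$.

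Condition on the short variables, and assume that these bounds hold. Whenever the player is about to read a long variable $\zeta$, consider the embeddings counted by $Y_\zeta$ that have no long variable read so far. Given the history, each of them has all its long variables close with probability at most $M^{-\|p^{\rm long}\|^2+O(\xi)}$.

If the named vector lies in the cube, then the named embedding is among those considered when its first long variable is read. Summing over the $O(M^q)$ reads bounds the probability of this event by
$$M^{q+\alpha-\|p^{\rm long}\|^2+O(\xi)}=M^{n-\|p\|^2-5+O(\xi)}\le M^{-4+O(\xi)},$$
since $\|p\|^2\ge\rho>n-1$. ∎

### A.6 Proofs of Theorem 4.4(b) and Corollary 4.5

**Lemma A.4** (Loss in the whole tree). *Let $q\ge q_0$ be an integer, let $d\ge4q/3+19$, and let $N$ be sufficiently large in terms of $M$. If an algorithm makes $O(M^q)$ probes and returns a tree $t$ of depth at most $d$, then w.h.p.*
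$$\kappa(t)\le2^d-1-c_0\,2^d\,3^{-q}/q^2.$$

*Proof.* We use $h$, $n$ and $\Delta$ from Section A.5. The condition on $d$ ensures that $h\le d$.

**Step 1: Gaussian data.** For $|A|\le d'$, let $V_A^\pm$ count the observations that have label $\pm1$ and equal $1$ on all columns of $A$. Omit $V_\emptyset^-$, which is determined by $V_\emptyset^+$.

The vector $V$ is a sum of $N$ independent, identically distributed, bounded integer vectors. The support of a summand contains $0$. It also generates the full integer lattice, because the observations that equal $1$ exactly on the various sets $A$ give a unitriangular matrix. Under these conditions, the lattice local limit theorem applies (Bhattacharya and Ranga Rao 1976, Section 22). It shows that, for fixed $M$ and $N\to\infty$, the vector $V$ is within $o(1)$ in total variation of the coordinatewise rounding of a Gaussian vector with the same mean and covariance. We take $N$ large enough that this distance is at most $1/M$.

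We have
$$V_A^\pm=2^{-|A|-1}\sum_{A'\subseteq A}\sum_i(1\pm y_i)\chi_{A'}(\mathbf x_i).$$
The Gaussian vector is thus obtained by replacing the uncorrelated sums $\sum_iy_i\chi_{A'}(\mathbf x_i)$, and $\sum_i\chi_{A'}(\mathbf x_i)$ for $A'\ne\emptyset$, by independent $\mathcal N(0,N)$ variables. Divide those of the first kind by $\sqrt{2N\ln M}$ and call them $Z_{A'}$. Those of the second kind can be treated as private randomness of the algorithm.

Each probe, and each gain of a tree, is determined by $O(1)$ coordinates of $V$. We may therefore assume that the algorithm reads $O(M^q)$ of the $Z_A$, and that the gain of $t$ is $Z(t)+o(1)$, where $Z(t)=\sum_A\hat t(A)Z_A$.

**Step 2: Patterns and blocks.** We may assume that $t$ repeats no column on a path and has no split with two equally labeled leaves. Its *pattern* is obtained by replacing its $r$ distinct columns by $r$ symbols. There are $O(1)$ patterns, so we fix one.

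Assign each column at random to one of $r$ pools, one for each symbol. An output with this pattern respects the pools with probability $r^{-r}$. It is therefore enough to treat fixed pools and outputs that respect them.

The complete tree has $\Lambda=2^{d-h}$ subtrees of height $h$, which we call *blocks*. A block is *clean* if all its $n$ positions are splits whose symbols occur only once in the pattern. Let $\mathcal C$ be the set of clean blocks. Every other block contains a position that is not a split or that has a repeated symbol. There are at most $2(2^d-1-r)$ such positions, so
$$|\mathcal C|\ge\Lambda-2(2^d-1-r).\tag{6}$$

**Step 3: Independent games.** Fix the columns of all symbols outside the clean blocks. Write $t=t_0+\sum_{\beta\in\mathcal C}t_\beta$, where $t_\beta$ equals $t$ on the cell of block $\beta$ and vanishes elsewhere.

Take a slot of a clean block $\beta$ and a choice $A$ of columns for it. Associate with them the variable $\Lambda^{-1/2}\sum_{A'}\pm Z_{A\cup A'}$, where $A'$ ranges over the subsets of the columns on the path above $\beta$. The signs are those in the Fourier expansion of $t_\beta$, and the pattern determines them.

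Different variables involve disjoint sets of $Z$'s, and none of those appears in $Z(t_0)$. The clean blocks therefore give independent copies of the subtree game. A read of one $Z$ can be simulated with at most one game variable and independent Gaussian noise. Moreover,
$$Z(t)=\sqrt{1-|\mathcal C|/\Lambda}\;\sigma_0+\Lambda^{-1/2}\sum_{\beta\in\mathcal C}\sigma_\beta.$$
Here $\sigma_\beta$ is the score in block $\beta$, and $\sigma_0$ is a further independent $\mathcal N(0,1/(2\ln M))$ variable. We regard $\sigma_0$ as a game with one variable, which reaches value $\rho_0$ with probability at most $M^{-\rho_0}$. By Cauchy–Schwarz, $\max(Z(t),0)^2$ is at most the sum of the values of all the games.

The probability of reaching prescribed values in all the games is at most the product of the best probabilities in the separate games. To see this, give each game the whole reading budget. For each game, track its best conditional probability of success, given the reads made in it and its remaining budget. A read changes only one of these quantities and does not increase its expectation. Their product is therefore a supermartingale, and at the end it bounds the conditional probability of success in all the games.

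**Step 4: Two union bounds.** Round the values down to multiples of a small $\xi$ and cap them at $2^d$. This leaves $O(1)$ possible vectors $(\rho_0,(\rho_\beta))$.

Apply Lemma A.3 and sum over the choices of columns outside the clean blocks. A given vector occurs with probability at most
$$M^{\,r-n|\mathcal C|-\rho_0-\sum_\beta\mathrm{cost}(\rho_\beta)+o(1)}.$$
The block games are defined by the columns above the blocks alone, and there are at most $\Lambda-1$ of these. The same probability is thus also at most
$$M^{\,\Lambda-1-\sum_\beta\mathrm{cost}(\rho_\beta)+o(1)}.$$

W.h.p. the realized vector makes both exponents nonnegative, apart from the $o(1)$ terms. The second exponent shows that fewer than $\Lambda/2$ clean blocks have $\rho_\beta>n+2$. The first, together with (6) and $\Delta\le1/2$, then gives
$$\rho_0+\sum_\beta\rho_\beta\le r-\Delta\left(|\mathcal C|-\frac\Lambda2\right)\le2^d-1-\frac{\Delta\Lambda}2.$$
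In particular, no value was capped. For small $\xi$, we conclude that $\kappa(t)\le2^d-1-\Delta\Lambda/4$ w.h.p. The lemma now follows from (4). ∎

*Proof of Theorem 4.4(b).* Choose an absolute constant $C_0\ge1$ with $c_03^{C_0-1}\ge1$, and take $C\ge C_0+q_0+16$. Put $q=\lceil L-2\log_3(1+L)-C_0\rceil$.

If $q<q_0$, then $L-R<0$ and no probe is allowed. The output is then independent of the data, so its strength is $o(1)$ w.h.p.

Otherwise, $q\le L$ and $\varepsilon\ge2^{-d}$ give $d\ge q\log_23\ge4q/3+19$. Also $M^{L-R}\le M^q$ and $c_03^{-q}/q^2\ge\varepsilon$. By Lemma A.4, the output has strength at most $\kappa-1$ w.h.p. ∎

*Proof of Corollary 4.5.* Put $q=\lfloor3(d-19)/4\rfloor$. If $q<q_0$, no probe is allowed, and we argue as above. Otherwise, Lemma A.4 keeps the strength of the output a constant below $2^d-1$ w.h.p. By Proposition 4.1, such a tree is w.h.p. not optimal. ∎
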